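# Bubble Riding under Common Noise: Strong Equilibria and the Role of the Burst Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bubble riding mean field game of Tangpi and Wang, the price crashes either at an exogenous time or when the average inventory falls to a threshold. Their existence theorem needs a strictly increasing threshold and averages the population over the exogenous crash. Their common noise version yields weak equilibria.

We prove that *strong* equilibria exist for arbitrary common noise and any continuous threshold, and that their burst times form a complete lattice. For this, some traders must be present initially, and the part of the bubble that survives a crash must be a submartingale. In addition, either permanent impact is absent, or trading is unconstrained and the impact is linear with a slope below an explicit bound.

For deterministic data and a strictly increasing threshold, we extend the original theorem to arbitrary entry and crash distributions and, when the impact is sublinear, to unbounded trading rates. Finally, we give two games with a constant threshold and no equilibrium. The first shows that strict monotonicity cannot simply be deleted from the original theorem. The second shows that our impact bound is sharp for small terminal penalties.

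## 1. Introduction

An investor who recognizes a bubble need not sell at once. She can hold the asset while it climbs and try to leave before the others do. Abreu and Brunnermeier [1] showed that this can be rational when investors learn of the mispricing at different times. The crash is then partly self-inflicted: the date that traders expect shapes their sales, and their sales determine the date.

Tangpi and Wang [11] built a mean field game (MFG) on this idea, using the liquidation model of Almgren and Chriss [2]. Their main theorem [11, Theorem 6.1] gives an equilibrium under the following hypotheses:

- trading rates lie in a compact interval, and the initial inventory has all moments;
- the distribution function of entry times is continuous and positive at zero;
- the exogenous crash has a bounded intensity;
- the inventory threshold is strictly increasing.

This leaves two questions. The first concerns common noise. The exogenous crash hits everyone at once, so averages in a large market are conditional on it, whereas the fixed point in [11] uses unconditional laws. The sequel [12] conditions on the crash and the price, and lets entry depend on the price. It obtains *weak* equilibria, in which the population may depend on randomness beyond the common noise. Strong equilibria are known in other games under Lasry–Lions monotonicity [4], under submodularity [6], or when the interaction sees only the current value of the common noise [13]. To our knowledge, none of these results covers bubble riding.

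The second question concerns the threshold. The simulations in [11] use a constant one, and the remark following [11, Theorem 6.1] anticipates that strict monotonicity is not needed for existence.

We prove four results.

1. Theorem 2.2 contains the theorem of [11]. For a strictly increasing threshold, it removes every condition on the entry and crash distributions and needs only two moments. It allows unbounded rates when the impact is sublinear, and the strategy is a Lipschitz feedback. The recent existence theorem of Horst and Sato [8] for unbounded controls assumes costs that are bounded in the state, so it does not apply here.
2. Theorem 2.3 gives strong equilibria when the crash is the only common noise and the threshold is strictly increasing. It needs initial traders and a crash that may fail to occur. The impact must be weak, or linear with unconstrained trading.
3. Theorem 2.4 gives strong equilibria for arbitrary common noise, including price-dependent entry, and for any continuous threshold. There is an earliest and a latest equilibrium. It needs initial traders, a submartingale condition on the crash size, and one of three restrictions on the impact.
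4. Theorem 2.5 gives the two games without equilibrium.

Lattice arguments for MFGs, as in [5, 6], apply Tarski's theorem to an increasing best response map. Here the map from the anticipated burst to the realized one need not be increasing, because a longer bubble also gives more time to sell at inflated prices. We show that postponing the burst does raise inventories *up to the original burst time*. This partial comparison is enough for a version of Perron's method (cf. [9]) on stopping times. The remaining tools are familiar: linear-quadratic liquidation games [3, 7], a weak interaction condition of the kind used in [7], and linearization through a stochastic Riccati equation [10].

Section 2 sets out the model and the results, and Section 3 studies a single trader. Section 4 proves Theorem 2.2, Section 5 treats common noise, and Section 6 contains the counterexamples. The Appendix covers the Riccati equation and the weak formulation used in [11].

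## 2. The Bubble Riding Model and Main Results

### 2.1. Probabilistic Setup

Fix $T,\kappa,\phi,c,\sigma>0$. We work on a product space $(\Omega^0\times\Omega^1,\mathbb P^0\otimes\mathbb P^1)$. The first factor carries the common noise, which is an arbitrary filtration $\mathbb H=(\mathcal H_t)$ satisfying the usual conditions. The second carries the trader's type $U$ and an independent Brownian motion $W$. We write $\mathbb E^1$ for integration over $\Omega^1$ alone.

The exogenous burst time $\tau\in[0,\infty]$ is of one of two kinds. It is *common* if it is an $\mathbb H$-stopping time. It is *averaged* if it is defined on $\Omega^1$ and is independent of $(U,W)$.

Let $\mathbb G$ be the usual augmentation of the filtration generated by $\mathbb H$, $U$, $W$ and $\mathbf 1_{\{\tau\le t\}}$, and put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$. By the product structure, $\mathbb H$-martingales are $\mathbb G$-martingales and $\mathbb E^1\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$. Let $\mathcal L^2$ be the space of $\mathbb G$-progressive processes with $\|q\|^2:=\mathbb E\int_0^Tq_t^2dt<\infty$. Let $\mathcal S$ be the set of $\mathbb H$-stopping times with values in $[0,T]$.

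The following assumption is in force throughout.

**Assumption (MA).**

- **(MA1)** The set $A$ of trading rates is a closed interval containing $0$. The impact function $\rho:A\to\mathbb R$ is Borel, has at most linear growth, and satisfies $\rho(0)=0$.
- **(MA2)** The bubble component $\gamma$, the loss amplitude $\beta$ and the threshold $\zeta$ are continuous and $\mathbb H$-adapted. The process $\gamma$ is nondecreasing, with $\gamma_0=0$ and $\gamma_T\in L^2$. The process $\beta$ is nonnegative and bounded.
- **(MA3)** The initial inventory $\iota\in L^2$ is a function of $U$. The entry time $\mathcal T\in[0,T]\cup\{\infty\}$ satisfies $\{\mathcal T\le t\}\in\mathcal H_t\otimes\sigma(U)$.

The proportion of active traders is $F_t:=\mathbb P^1(\mathcal T\le t)$. The part of the bubble that survives a crash at time $t$ is $R_t:=(1-\beta_t)\gamma_t$.

### 2.2. Objective and Equilibrium

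A strategy is an $A$-valued process $\alpha\in\mathcal L^2$ that vanishes before $\mathcal T$. The inventory is

$$X_t=\mathbf 1_{\{t\ge\mathcal T\}}\Big(\iota+\int_{\mathcal T}^t\alpha_u\,du+\sigma(W_t-W_{\mathcal T})\Big).\tag{2.1}$$

The trader takes as given an endogenous burst time $s\in\mathcal S$ and an $\mathbb H$-progressive impact process $r\in\mathcal L^2$. With $\tau^*:=s\wedge\tau$, she minimizes

$$J^{s,r}(\alpha)=\mathbb E\Big[\int_0^T(\kappa\alpha_t^2+\phi X_t^2-r_tX_t)\,dt-\int_0^{\tau^*}X_t\,d\gamma_t+X_{\tau^*}\beta_{\tau^*}\gamma_{\tau^*}+cX_T^2\Big].\tag{2.2}$$

An average inventory path $m$ triggers a burst at

$$\bar\tau(m):=\inf\Big\{t\ge0:\inf_{u\le t}m_u\le\zeta_t\Big\}\wedge T.\tag{2.3}$$

**Definition 2.1.** An *equilibrium* is a triple $(\alpha,s,r)$ such that $\alpha$ minimizes $J^{s,r}$ and

$$r_t=\frac{\mathbb E^1[\rho(\alpha_t)]}{F_t}\quad\text{a.e.},\qquad s=\bar\tau(m),\quad\text{where } m_t=\frac{\mathbb E^1[X_t]}{F_t}.\tag{2.4}$$

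When $F_t=0$, we set $r_t=0$ and $m_t=\mathbb E[\iota]$.

Such an equilibrium is *strong*: the burst time and the population laws are adapted to the given filtration $\mathbb H$.

The game of [11] is the case where $\Omega^0$ is trivial, $\tau$ is averaged, and $\gamma_t=\int_0^tb(u,F_u)du$ for a bubble trend function $b$. Appendix A.2 shows that the weak formulation used there has the same equilibria. For price-dependent entry in the spirit of [12], let $\mathbb H$ be generated by the price noise and the crash. Then let $\mathcal T$ be the first time the pre-burst price process reaches a level recorded in $U$.

### 2.3. Main Results

The first two theorems use the following assumption.

**Assumption (DD).** The processes $\gamma,\beta,\zeta$ are deterministic, and $\zeta$ is strictly increasing. The entry time is a function of $U$ and is independent of $\iota$.

**Theorem 2.2.** *Assume (DD). Let $\Omega^0$ be trivial and $\tau$ be averaged. Suppose that $A$ is bounded, or that $\rho(a)=o(|a|)$ as $|a|\to\infty$. Then an equilibrium exists, whatever the laws of $\mathcal T$ and $\tau$. After entry, its strategy is*

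$$\alpha_t=a^+(t,X_t)\mathbf 1_{\{t<\tau^*\}}+a^-(t,X_t)\mathbf 1_{\{t\ge\tau^*\}},\tag{2.5}$$

*where $a^\pm$ are deterministic Borel functions that are nonincreasing and uniformly Lipschitz in the inventory.*

**Theorem 2.3.** *Assume (DD) and $F_0>0$. Let $\tau$ be common, with $\mathbb P(\tau>T)>0$, and let $\mathbb H$ be the augmented filtration of $\mathbf 1_{\{\tau\le t\}}$. Suppose that either*

- *(a) $\rho$ is Lipschitz with constant $L<4\sqrt{\kappa\phi}$, or*
- *(b) $A=\mathbb R$ and $\rho(a)=\delta a$ for some $\delta\ge0$.*

*Then there is an equilibrium with $\tau^*=\tau\wedge s_0$ for a deterministic $s_0$.*

For general common noise we drop (DD). Put $\delta_*:=2\min(c,\sqrt{\kappa\phi})$.

**Assumption (CN).** The variable $F_0$ is bounded below by a positive constant, $R$ is an $\mathbb H$-submartingale, and one of the following holds.

- **(CN1)** $\rho\equiv0$.
- **(CN2)** $A=\mathbb R$ and $\rho(a)=\delta a$ with $0\le\delta\le\delta_*$. If $\mathcal T\equiv0$, the bound may be relaxed to $\delta\le2c$.
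- **(CN3)** $A=\mathbb R$, $\mathcal T\equiv0$, $\tau$ is common, and $\rho$ is nondecreasing and $\delta_*$-Lipschitz.

The condition on $R$ holds whenever $\beta$ is a constant in $[0,1]$. With unconstrained trading, (CN2) covers every parameter set simulated in [11].

**Theorem 2.4.** *Assume (CN). For every filtration $\mathbb H$ and every continuous adapted threshold, an equilibrium exists. Each equilibrium is determined by its burst time $s$, and these times form a complete lattice for the almost sure order. In particular, there is an earliest and a latest one. Lowering the threshold can only delay each of them.*

**Theorem 2.5.** *In both statements below, $\Omega^0$ is trivial and $\kappa,\phi,c,\sigma>0$ are arbitrary.*

- *(a) There is a game with $\rho\equiv0$ that has no equilibrium and satisfies all hypotheses of [11, Theorem 6.1], except that $\zeta$ is constant.*
- *(b) Let $T>0$, $A=\mathbb R$, $\beta\equiv1$ and $\rho(a)=\delta a$ with $\delta>2c$. There are an entry law with $F_0>0$, a bubble component, a crash time and a constant threshold in $(0,\mathbb E[\iota])$ for which no equilibrium exists.*

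By (a), the condition on $R$ cannot be removed from Theorem 2.4. By (b), the bound $\delta_*$ in (CN2) is sharp when $c\le\sqrt{\kappa\phi}$.

## 3. General Framework for a Given Burst Time

### 3.1. Reduction to a Price Signal

Define

$$q^s_t:=\tfrac12\mathbb E_t\big[R_{\tau^*}-R_{t\wedge\tau^*}\big]-\tfrac12\beta_t\gamma_t\mathbf 1_{\{t<\tau^*\}},\qquad q^{s,r}_t:=q^s_t+\tfrac12\mathbb E_t\int_t^Tr_u\,du.\tag{3.1}$$

Thus $2q^{s,r}_t$ is the expected price change from $t$ to $T$. By dominated convergence, the map $s\mapsto q^s$ is continuous from $[0,T]$ to $\mathcal L^2$. By Fubini's theorem, $J^{s,r}(\alpha)$ differs by a constant from

$$\mathbb E\Big[\int_0^T(\kappa\alpha_t^2-2q_t\alpha_t+\phi X_t^2)\,dt+cX_T^2\Big]\tag{3.2}$$

with $q=q^{s,r}$.

We study (3.2) for any $q\in\mathcal L^2$. We also allow $(\mathcal T,\iota)$ in (2.1) to be replaced by a $\mathbb G$-stopping time $\vartheta$ and a variable $\xi\in L^2(\mathcal G_\vartheta)$. Write $\mathrm{pr}_A$ for the projection onto $A$.

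**Lemma 3.1.** *The functional (3.2) has a unique minimizer. It is characterized by*

$$\alpha_t=\mathrm{pr}_A\Big(\frac{q_t-Y_t}{\kappa}\Big)\ \text{ for }t\ge\vartheta,\qquad Y_t:=\mathbb E_t\Big[cX_T+\phi\int_t^TX_u\,du\Big].\tag{3.3}$$

*Proof.* The functional is continuous and strongly convex on a closed convex subset of $\mathcal L^2$. Its gradient is $2(\kappa\alpha-q+Y)$. So $\alpha$ is optimal if and only if $\mathbb E\int_0^T(\kappa\alpha-q+Y)(\alpha'-\alpha)\,dt\ge0$ for all strategies $\alpha'$. This is equivalent to (3.3). ∎

### 3.2. Linearization

For a bounded progressive $\lambda$ and $q\in\mathcal L^2$, let $h=\mathcal K^\lambda q$ be the unique solution in $\mathcal L^2$ of the linear equation $h_t=q_t-\mathbb E_t\int_t^T\lambda_uh_u\,du$. Explicitly,

$$(\mathcal K^\lambda q)_t=q_t-\mathbb E_t\int_t^T\lambda_ue^{-\int_t^u\lambda}\,q_u\,du.\tag{3.4}$$

**Lemma 3.2.** *Consider two problems with the same $\vartheta$, and let $\Delta$ denote differences of their data and solutions. There are progressive processes $w\in[0,1/\kappa]$ and $\psi\in[\psi_-,\psi_+]$ such that, with $h=\mathcal K^{w\psi}\Delta q$ and for $t\ge\vartheta$,*

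$$\Delta Y_t=\psi_t\Delta X_t+\Delta q_t-h_t,\qquad \Delta X_t=e^{-\int_\vartheta^tw\psi}\Delta\xi+\int_\vartheta^te^{-\int_u^tw\psi}\,w_uh_u\,du.\tag{3.5}$$

*The constants $0<\psi_-\le\psi_+$ depend only on $\kappa,\phi,c,T$.*

*Proof.* The projection is nondecreasing and $1$-Lipschitz. Hence $\Delta\alpha=w(\Delta q-\Delta Y)$ for a progressive $w\in[0,1/\kappa]$. Lemma A.1 gives a solution of

$$\psi_t=\mathbb E_t\Big[c+\int_t^T(\phi-w_u\psi_u^2)\,du\Big]$$

with the stated bounds.

Put $k=\Delta Y-\psi\Delta X$, so that $k_T=0$. On $[\vartheta,T]$ the process $\Delta X$ is absolutely continuous, with derivative $w(\Delta q-k-\psi\Delta X)$. By the product rule, $\psi\Delta X$ has drift $w\psi(\Delta q-k)-\phi\Delta X$. Since $\Delta Y$ has drift $-\phi\Delta X$, the drift of $k$ is $-w\psi(\Delta q-k)$. The local martingale parts are martingales, because $\psi$ is bounded and $\sup_t|\Delta X_t|\in L^2$.

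Therefore $\Delta q-k=h$ on $[\vartheta,T]$. This is the first identity. Solving $\frac{d}{dt}\Delta X=w(h-\psi\Delta X)$ gives the second. ∎

When $A=\mathbb R$, the optimizer is explicit. Let $\dot\pi=\pi^2/\kappa-\phi$ with $\pi_T=c$. The function $\pi$ stays between $c$ and $\sqrt{\kappa\phi}$, so $2\pi\ge\delta_*$. Then

$$\kappa\alpha_t=\mathbf 1_{\{t\ge\mathcal T\}}(h_t-\pi_tX_t),\qquad h=\mathcal K^{\pi/\kappa}q.\tag{3.6}$$

Indeed, with this control the process $\pi X+q-h$ has drift $-\phi X$ after entry and terminal value $cX_T$. It therefore equals $Y$, and (3.3) holds.

### 3.3. The Effect of Postponing the Burst

**Lemma 3.3.** *Let $R$ be a submartingale, let $s\le s'$ belong to $\mathcal S$, and let $\lambda\ge0$ be bounded and progressive. Then*

$$\mathcal K^\lambda(q^{s'}-q^s)_t\ge-\tfrac12\beta_t\gamma_t\mathbf 1_{\{t\ge s\}}.$$

*Proof.* By (3.1), we have $2(q^{s'}-q^s)=V-B$, where

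$$V_t=\mathbb E_t[N_T]-N_t,\qquad N_t=R_{t\wedge s'\wedge\tau}-R_{t\wedge s\wedge\tau},\qquad B_t=\beta_t\gamma_t\mathbf 1_{\{s\le t<s'\wedge\tau\}}.$$

The process $N$ is a $\mathbb G$-submartingale with $\sup_t|N_t|\in L^2$. Integration by parts in (3.4) gives

$$(\mathcal K^\lambda V)_t=\mathbb E_t\int_t^Te^{-\int_t^u\lambda}\,dN_u\ge0.$$

Since $B\ge0$ and $\lambda\ge0$, formula (3.4) also gives $\mathcal K^\lambda B\le B$. The claim follows. ∎

## 4. Existence Result for Averaged Laws: Proof of Theorem 2.2

We first note that the burst rule is continuous, even at paths with jumps.

**Lemma 4.1.** *If $\zeta$ is deterministic and strictly increasing, then $\bar\tau$ is uniformly continuous on bounded paths for the supremum norm.*

*Proof.* Fix $d\in(0,T)$ and put $\varepsilon=\min_{t\le T-d}(\zeta_{t+d}-\zeta_t)>0$. Let $\|m-m'\|_\infty\le\varepsilon$. If $\bar\tau(m)<t\le T-d$, then

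$$\inf_{u\le t+d}m'_u\le\zeta_t+\varepsilon\le\zeta_{t+d}.$$

Hence $\bar\tau(m')\le\bar\tau(m)+d$. The roles of $m$ and $m'$ are symmetric. ∎

For $K>0$, let $\mathcal P_K$ be the compact convex set of $K$-Lipschitz functions $p$ on $[0,T]$ with $p_T=0$. Given $(s,p)\in[0,T]\times\mathcal P_K$, take $r=-\dot p$, so that $q:=q^{s,r}=q^s+p/2$. Let $(\alpha,X)$ be optimal, and define

$$\Psi(s,p):=\Big(\bar\tau(m),\ \int_\cdot^T\tilde r_u\,du\Big),\qquad \tilde r_t:=\frac{\mathbb E[\rho(\alpha_t)]}{F_t},$$

with $m$ and the conventions of Definition 2.1. Fixed points of $\Psi$ are equilibria. In Steps 1–3, the constants $C$ do not depend on $s$, $p$ or $K$.

*Step 1: Feedback form.* Put $D_t=\mathbf 1_{\{\tau^*\le t\}}$. Then $q_t$ is a Borel function of $(t,D_t)$, and $|q|\le C(1+K)$. Let $(X^{t,\xi},Y^{t,\xi})$ solve (3.3) from $(t,\xi)$.

For deterministic $x$, solve the problem from $(t,x)$ in the filtration generated by $(W_u-W_t,D_u)_{u\ge t}$. This pair is Markov in $\mathbb G$, so the solution also satisfies (3.3) in $\mathbb G$. Consequently

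$$Y^{t,x}_t=v(t,x,D_t)$$

for a deterministic function $v$. If one value of $D_t$ has probability zero, we define $v$ there by copying the other value.

Lemma 3.2 with $\Delta q=0$ gives $Y_t^{t,\xi}-Y_t^{t,\xi'}=\psi_t(\xi-\xi')$. Hence the difference quotients of $v$ in $x$ lie in $[\psi_-,\psi_+]$. Moreover, $Y_t^{t,\xi}=v(t,\xi,D_t)$ for every $\xi\in L^2(\mathcal G_t)$. For simple $\xi$ this follows by pasting solutions of (3.3), and the general case follows by approximation.

By (3.3), an optimal solution remains optimal from any later time. So for $t'>t$,

$$|Y_{t'}^{t',x}-Y_{t'}^{t,x}|\le\psi_+|x-X^{t,x}_{t'}|.$$

Thus $t\mapsto Y^{t,x}_t$ is right-continuous in $L^2$, and $v$ is jointly Borel. For the same reason, the trader's adjoint process is $Y_t=v(t,X_t,D_t)$ on $\{\mathcal T\le t\}$. After entry, therefore,

$$\alpha_t=\mathrm{pr}_A(Z_t),\qquad Z_t:=\frac{q_t-v(t,X_t,D_t)}{\kappa}.\tag{4.1}$$

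This is the form (2.5).

*Step 2: A density bound.* Condition on $(U,\tau)$, and let $\mathcal T=t_0<t$. On $[t_0,t]$, write

$$W_u-W_{t_0}=B_u+\frac{u-t_0}{t-t_0}N,$$

where $N=W_t-W_{t_0}$ is independent of the Brownian bridge $B$.

The drift (4.1) is nonincreasing and $(\psi_+/\kappa)$-Lipschitz in $X$. Fix $B$ and increase $N$ by $y>0$. The resulting change $d_u$ in $X_u$ solves

$$\dot d_u=-\theta_ud_u+\frac{\sigma y}{t-t_0},\qquad d_{t_0}=0,$$

for some $\theta_u\in[0,\psi_+/\kappa]$. Hence $d_t\ge\sigma e^{-\psi_+T/\kappa}y$.

It follows that $Z_t$ is a decreasing function of $N$ whose slope is bounded away from zero. Its conditional density is thus at most $C(t-t_0)^{-1/2}$. Integrating in $t$, we get for every Borel set $E$

$$\mathbb E\int_0^T\mathbf 1_{\{\mathcal T\le t,\ Z_t\in E\}}\,dt\le C\,\mathrm{Leb}(E).\tag{4.2}$$

*Step 3: An invariant set.* Start from $(t,0)$, and compare the optimal strategy with $\alpha\equiv0$, conditionally on $\mathcal G_t$. Since $\kappa a^2-2qa\ge-q^2/\kappa$, we obtain

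$$\mathbb E_t\Big[\phi\int_t^T|X^{t,0}_u|^2du+c|X^{t,0}_T|^2\Big]\le C(1+K)^2.$$

Hence $|v(t,0,\cdot)|\le C(1+K)$, and $|\alpha_t|\le C(1+K+|X_t|)$. Gronwall's lemma and the independence of $\iota$ and $\mathcal T$ give

$$\mathbb E\big[|\alpha_t|\bigm|\mathcal T\big]\le C_1(1+K).$$

By hypothesis, there is $C_2$ such that $|\rho(a)|\le C_2+|a|/(2C_1)$ on $A$. Then $|\tilde r|\le C_2+(1+K)/2$. With $K=2C_2+1$, the map $\Psi$ sends $[0,T]\times\mathcal P_K$ into itself.

*Step 4: Continuity and the fixed point.* Let $(s_n,p_n)\to(s,p)$, so that $q^n\to q$ in $\mathcal L^2$. The time $\mathcal T$ is $\mathcal G_0$-measurable and independent of $q^n-q$. Hence (3.4) and (3.5) give

$$\mathbb E\big[|X_t^n-X_t|\bigm|\mathcal T\big]\le C\|q^n-q\|.$$

So $m^n\to m$ uniformly, and $\bar\tau(m^n)\to\bar\tau(m)$ by Lemma 4.1.

By (3.5), we also have $Z^n\to Z$ in $\mathcal L^2$ on $\{t\ge\mathcal T\}$. By Lusin's theorem, $\rho\circ\mathrm{pr}_A$ agrees with a continuous function outside a set of arbitrarily small Lebesgue measure. The bound (4.2) is uniform in $n$, so $\rho(\alpha^n)\to\rho(\alpha)$ in $dt\otimes\mathbb P$-measure. This sequence is bounded in $\mathcal L^2$, and therefore

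$$\int_0^TF_t\,|\tilde r^n_t-\tilde r_t|\,dt\to0.$$

The functions $\tilde r^n$ and $\tilde r$ are bounded by $K$ and vanish where $F=0$. Hence $\tilde r^n\to\tilde r$ in $L^1$.

Thus $\Psi$ is continuous, and Schauder's theorem gives a fixed point. ∎

## 5. Existence Results under Common Noise

In this section, $F_0$ is bounded below by a positive constant. We first make the price impact consistent for a given burst time, and then solve for the burst time.

### 5.1. Consistent Price Impact

Let $\delta\ge0$ be a bounded $\mathbb H$-progressive process, and let $\bar q,I\in\mathcal L^2$ be $\mathbb H$-progressive. Consider the linear system

$$\kappa\dot x=F\bar h-\pi(x+I),\quad x_0=0,\qquad \bar h_t=\bar q_t+\mathbb E_t\int_t^T\Big(\frac{\delta_u\dot x_u}{2F_u}-\frac{\pi_u\bar h_u}{\kappa}\Big)du.\tag{5.1}$$

Put $f=\delta\pi/(2F)$. Lemma A.1, applied in $\mathbb H$, gives a bounded process $\ell\ge0$ with

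$$\kappa\ell_t=\mathbb E_t\int_t^T\big(f-(2\pi-\delta/2)\ell-F\ell^2\big)\,du.\tag{5.2}$$

Define $\lambda$ by $\kappa\lambda:=\pi-\delta/2+F\ell$.

**Lemma 5.1.** *System (5.1) has a unique solution in $\mathcal L^2\times\mathcal L^2$. It is given by $\bar h=g-\ell x$, where*

$$g_t=\bar q_t-\mathbb E_t\int_t^T\Big(\lambda g+\frac{f-\pi\ell}{\kappa}I\Big)du,\qquad \kappa\dot x=Fg-(F\ell+\pi)x-\pi I.\tag{5.3}$$

*In particular, if $I=0$, then*

$$x_t=\frac1\kappa\int_0^te^{-\frac1\kappa\int_u^t(F\ell+\pi)}\,F_u\,(\mathcal K^\lambda\bar q)_u\,du.\tag{5.4}$$

*Proof.* Given the forward equation, the backward equation in (5.1) says that $\bar h-\bar q$ has terminal value $0$ and drift

$$\kappa^{-1}\big[(\pi-\delta/2)\bar h+f(x+I)\big].$$

The process $\ell x$ has terminal value $0$ and drift

$$\kappa^{-1}\big[\ell(F\bar h-\pi x-\pi I)-x\big(f-(2\pi-\delta/2)\ell-F\ell^2\big)\big].$$

The two drifts add up to $\lambda(\bar h+\ell x)+\kappa^{-1}(f-\pi\ell)I$. So the substitution $g=\bar h+\ell x$ turns (5.1) into (5.3), and conversely. The linear equations in (5.3) are solved uniquely, one after the other. ∎

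**Lemma 5.2.** *Suppose that (a) or (b) of Theorem 2.3 holds. For every $s\in\mathcal S$, there is a unique $r^s$ such that the minimizer of $J^{s,r^s}$ satisfies the first condition in (2.4). Its average inventory $m^s$ is càdlàg and $\mathbb H$-adapted, and*

$$\mathbb E\sup_t|m^s_t-m^{s'}_t|^2\le C\|q^s-q^{s'}\|^2.\tag{5.5}$$

*Proof.* Put $I_t=\mathbb E^1[\iota\mathbf 1_{\{\mathcal T\le t\}}]$ and $x_t=\int_0^t\mathbb E^1[\alpha_u]\,du$. Then $m=(I+x)/F$, which is càdlàg and adapted.

*Case (a).* Adding the variational inequalities of Lemma 3.1 for two signals gives

$$\kappa\|\Delta\alpha\|^2+\phi\|\Delta X\|^2\le\mathbb E\int_0^T\Delta q\,\Delta\alpha\,dt.\tag{5.6}$$

Suppose that only $r$ changes. The right side then equals $\frac12\mathbb E\int_0^T\Delta r\,\Delta X\,dt$. Since $\Delta X$ vanishes before entry, this is at most $\frac12\|\sqrt F\Delta r\|\,\|\Delta X\|$. The left side is at least $2\sqrt{\kappa\phi}\,\|\Delta\alpha\|\,\|\Delta X\|$. Hence

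$$\|\Delta\alpha\|\le\frac{\|\sqrt F\Delta r\|}{4\sqrt{\kappa\phi}}.$$

By Cauchy–Schwarz, $|\mathbb E^1[\Delta\rho(\alpha)]|^2\le L^2F\,\mathbb E^1|\Delta\alpha|^2$. So $r\mapsto\mathbb E^1[\rho(\alpha)]/F$ is a contraction for the norm $\|\sqrt F\,\cdot\|$, with constant $L/(4\sqrt{\kappa\phi})$.

If only $s$ changes, (5.6) gives $\kappa\|\Delta\alpha\|\le\|q^s-q^{s'}\|$. The fixed point $r^s$ is therefore Lipschitz in $q^s$, and (5.5) follows.

*Case (b).* The process $h$ in (3.6) depends only on $(\omega^0,\tau)$. With $\bar h=\mathbb E^1[h]$, we thus have $\mathbb E^1[h_t\mathbf 1_{\{\mathcal T\le t\}}]=F_t\bar h_t$. Now average (3.6) and the equation defining $h$. This shows that $r$ is consistent if and only if $r=\delta\dot x/F$, where $(x,\bar h)$ solves (5.1) with $\bar q=\mathbb E^1[q^s]$. Lemma 5.1 gives existence and uniqueness. Differences of solutions solve (5.1) with $I=0$, so (5.4) gives (5.5). ∎

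Equilibria now correspond one-to-one to the solutions $s\in\mathcal S$ of

$$s=\bar\tau(m^s).\tag{5.7}$$

### 5.2. Proof of Theorem 2.3

Let $s\in[0,T]$ be deterministic. The event $\{\tau>t\}$ is an atom of $\mathcal H_t$, so $m^s$ coincides on $[0,\tau)$ with a deterministic path $\hat m^s$. Since $\mathbb P(\tau>T)>0$, the bound (5.5) shows that $s\mapsto\hat m^s$ is continuous for the supremum norm.

By Lemma 4.1 and the intermediate value theorem, there is $s_0$ with $s_0=\bar\tau(\hat m^{s_0})$. The stopping time $s_1:=\bar\tau(m^{s_0})$ satisfies $s_1\wedge\tau=s_0\wedge\tau$. The cost (2.2) depends on the endogenous burst time only through its minimum with $\tau$. Hence $m^{s_1}=m^{s_0}$, and $s_1$ solves (5.7). ∎

### 5.3. A Partial Comparison Principle

Put $\Xi_t:=\frac1{2\kappa}\int_0^t\beta_u\gamma_u\,du$. Note that Lemma 5.2 applies in each case of (CN).

**Proposition 5.3.** *Assume (CN). If $s\le s'$ belong to $\mathcal S$, then almost surely*

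$$m^{s'}_t\ge m^s_t-(\Xi_t-\Xi_{t\wedge s})\qquad\text{for all }t\in[0,T].\tag{5.8}$$

*Proof.* Let $\Delta$ denote the quantity for $s'$ minus the quantity for $s$.

*Case (CN1).* Here $r=0$. Insert Lemma 3.3, with $\lambda=w\psi$, into (3.5). This gives $\Delta X_t\ge-(\Xi_t-\Xi_{t\wedge s})$ for every active trader. Averaging proves (5.8).

*Case (CN2).* The process $x=F\Delta m$ is given by (5.4) with $\bar q=\mathbb E^1[q^{s'}-q^s]$. We claim that $\lambda\ge0$.

If $\delta\le\delta_*$, this follows from $2\pi\ge\delta_*$ and $\ell\ge0$. If $\mathcal T\equiv0$ and $\delta\le2c$, then $F\equiv1$ and $\ell$ is deterministic. By (5.2), the function $z=\kappa\lambda$ solves

$$\dot z=\frac{\pi+\ell}{\kappa}\,z-\phi,\qquad z_T=c-\frac\delta2\ge0.$$

So $z\ge0$ in this case too.

Since $\lambda$ is $\mathbb H$-progressive, $\mathcal K^\lambda$ commutes with $\mathbb E^1$. Lemma 3.3 therefore gives $(\mathcal K^\lambda\bar q)_u\ge-\frac12\beta_u\gamma_u\mathbf 1_{\{u\ge s\}}$. Insert this into (5.4), and use $F_u\le F_t$ for $u\le t$, to obtain (5.8).

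*Case (CN3).* Here $h$ in (3.6) is $\mathbb H$-adapted, and hence so is $x=\Delta X=\Delta m$. Therefore

$$\Delta r=\mathbb E^1[\rho(\alpha+\dot x)-\rho(\alpha)]=\delta_t\dot x$$

for an $\mathbb H$-progressive process $\delta_t\in[0,\delta_*]$. The pair $(x,\Delta h)$ solves (5.1) with $F=1$, $I=0$ and $\bar q=q^{s'}-q^s$. Again $\lambda\ge0$, and we conclude as in the previous case. ∎

**Remark 5.4.** The comparison can fail after time $s$. Take $A=\mathbb R$, $\rho\equiv0$, $\beta\equiv1$, $\gamma_t=t$, $\mathcal T\equiv0$ and $\tau>T$. By (3.6), we have $m^s_s-m^0_s=-s^2/(4\kappa)+O(s^3)$, and the difference keeps its sign on $[s,T]$. So $s\mapsto\bar\tau(m^s)$ need not be increasing.

### 5.4. Proof of Theorem 2.4

Put $G^s_t:=\inf_{u\le t}m^s_u-\zeta_t$. This process is adapted and right-continuous. Call $s\in\mathcal S$ *sustainable* if $s\le\bar\tau(m^s)$, that is, if $G^s_t>0$ for all $t<s$. The time $0$ is sustainable. For $s\in\mathcal S$, define the stopping time

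$$s^\uparrow:=\inf\{t\ge0:G^s_t\le\Xi_t-\Xi_{t\wedge s}\}\wedge T.$$

*Step 1: Extension.* The process $\Xi_t-\Xi_{t\wedge s}$ is nondecreasing. So (5.8) implies $G^{s'}_t\ge G^s_t-(\Xi_t-\Xi_{t\wedge s})$ whenever $s'\ge s$. Hence

$$\bar\tau(m^{s'})\ge s^\uparrow\qquad\text{for every }s'\ge s.\tag{5.9}$$

Let $s$ be sustainable. Then $s^\uparrow\ge s$, and (5.9) with $s'=s^\uparrow$ shows that $s^\uparrow$ is sustainable.

If moreover $s^\uparrow=s$, right-continuity gives $G^s_s\le0$ on $\{s<T\}$. In that case $s$ solves (5.7).

*Step 2: Suprema.* Let $s'$ be the essential supremum of a family of sustainable times. It is the supremum of a countable subfamily, so $s'\in\mathcal S$. For each member $s$ of the family, (5.9) gives $\bar\tau(m^{s'})\ge s^\uparrow\ge s$. Thus $s'$ is sustainable.

*Step 3: The least equilibrium above a sustainable time.* Fix a sustainable $s_0$, and put

$$\mathcal U:=\{e\in\mathcal S:\ e\ge s_0,\ \bar\tau(m^e)\le e\}.$$

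Let $\mathcal C$ be the family of sustainable times that lie below every element of $\mathcal U$. It contains $s_0$. By Step 2, it also contains its essential supremum $\hat s$.

For $e\in\mathcal U$ we have $e\ge\hat s$, so (5.9) gives

$$\hat s^\uparrow\le\bar\tau(m^e)\le e.$$

Therefore $\hat s^\uparrow\in\mathcal C$, which forces $\hat s^\uparrow=\hat s$. By Step 1, $\hat s$ solves (5.7). It lies above $s_0$ and below every element of $\mathcal U$. In particular, it is the least solution above $s_0$. Taking $s_0=0$ proves existence.

*Step 4: Order structure.* Take any set of solutions. Its essential supremum, read as $0$ for the empty set, is sustainable by Step 2. Step 3 then gives a least upper bound among the solutions. A partially ordered set in which every subset has a least upper bound is a complete lattice.

Finally, let $\zeta'\le\zeta$, and note that $m^s$ does not depend on the threshold. The latest solution for $\zeta$ is sustainable for $\zeta'$, so it lies below a solution for $\zeta'$. The earliest solution for $\zeta'$ belongs to the set $\mathcal U$ formed with $\zeta$ and $s_0=0$, so it lies above a solution for $\zeta$. ∎

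## 6. Revisiting the Threshold Assumption

In this section $\Omega^0$ is trivial and $\tau>T$ almost surely. Thus $s$ is deterministic, and

$$q^s_t=\tfrac12(R_s-\gamma_t)\mathbf 1_{\{t<s\}}.$$

Both examples use the same mechanism. A wave of new entrants creates a dip in the average inventory just before it arrives. The dip stays above the threshold if traders expect an early burst, but crosses it if they expect the bubble to last until $T$.

### 6.1. Proof of Theorem 2.5(a)

Take $T=4$, $A=[-1,1]$, $\rho\equiv0$, $\iota=3$ and $\zeta\equiv1$. A quarter of the traders enter at time $0$, and the others enter uniformly on $[3,7/2]$. Let

$$b(t,y)=4My\,\mathbf 1_{\{t\le1\}},\qquad \gamma_t=M(t\wedge1),\qquad \beta_t=(2t-7)^+,$$

with $M$ large. The crash intensity is zero on $[0,T]$. All hypotheses of [11, Theorem 6.1] hold, except strict monotonicity of $\zeta$.

Since $|\alpha|\le1$, we have

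$$|Y_t|\le(c+4\phi)\,\mathbb E_t\Big[7+2\sigma\sup_{u\le4}|W_u|\Big],$$

and this bound does not depend on $M$ or $s$. The path $m^s$ is continuous and starts at $3$. So a solution $s<4$ of (5.7) must satisfy $m^s_s=1$. We exclude each value of $s$.

- **$s\le1$.** The speed limit gives $m^s_s\ge2$.
- **$1\le s\le7/2$.** Here $q^s_t=\frac M2(1-t)^+$, whatever $s$ is. By (3.3) and bounded convergence, $\mathbb E[\int_0^1\alpha_t\,dt\mid\mathcal T=0]\ge3/4$ for large $M$. At time $s$, the initial traders hold on average at least $3+\frac34-\frac52=\frac54$. Each later cohort holds on average at least $\frac52$. Thus $m^s_s\ge\frac54$.
- **$7/2\le s<4$.** Everyone has entered, and the speed limit gives $m^s_s\ge3-(\frac14\cdot4+\frac34\cdot1)=\frac54$.
- **$s=4$.** Here $R_4=0$, so $q^s_t=-\frac M2(t\wedge1)$ for $t<4$. As $M\to\infty$, the initial traders sell at a rate tending to the maximum, and $m^4_3\to0$. For large $M$, therefore, $\bar\tau(m^4)\le3$.

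So (5.7) has no solution when $M$ is large. By Appendix A.2, the weak formulation has no equilibrium either. ∎

### 6.2. Proof of Theorem 2.5(b)

Take $\iota=1$. Half of the traders enter at time $0$, and half at a time $t_0<T$. Let $\gamma_t=\varepsilon(t-t_0)^+$. In the notation of Section 5.1, we have $I=F$ and $m^s=1+x^s/F$. For $s\le t_0$ the signal vanishes, so $m^s=m^0$, which does not depend on $\varepsilon$.

*Step 1: Choice of $t_0$.* Put

$$\mu_1=\inf_{t<t_0}m^0_t,\qquad \mu_2=\inf_{t_0\le t\le T}m^0_t.$$

As $t_0\uparrow T$, the coefficients of the ordinary differential equations (5.2) and (5.3) converge boundedly, almost everywhere, to those for $F=I\equiv\frac12$. Hence $x^0$ converges uniformly to the corresponding solution $x^*$.

For constant $F$ and $I$, and $\bar q=0$, equation (5.2) shows that $g=-\ell I$ solves (5.3). Then $m^*:=1+2x^*$ satisfies $\kappa\dot m^*=-(\ell/2+\pi)m^*$. So $m^*$ is positive and strictly decreasing. It follows that

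$$\mu_1\to m^*_T\in(0,1),\qquad \mu_2\to\tfrac12(1+m^*_T)>m^*_T.$$

Also $\ell_t\le C(T-t)$ uniformly in $t_0$, so $\kappa\lambda$ is close to $c-\delta/2<0$ near $T$. We may therefore fix $t_0$ such that $0<\mu_1<\min(1,\mu_2)$ and $\lambda<0$ on $[t_0,T]$.

*Step 2: Choice of $\varepsilon$ and $\zeta$.* By (5.5), we can fix $\varepsilon>0$ so that

$$\sup_{s,t}|m^s_t-m^0_t|<\min(\mu_1,\mu_2-\mu_1).$$

For $s=T$ the signal is $-\gamma/2$ on $[0,T)$. For $t<t_0$, formula (3.4) gives

$$(\mathcal K^\lambda q^T)_t=\frac12\int_{t_0}^T\lambda_ue^{-\int_t^u\lambda}\gamma_u\,du<0.$$

By (5.4), $x^T<x^0$ on $(0,t_0]$. The value $\mu_1=\min_{[0,t_0]}(1+2x^0)$ is less than $1$, so it is attained at a positive time. Hence $\mu_3:=\inf_{t<t_0}m^T_t$ lies in $(0,\mu_1)$. Choose a constant threshold $\zeta\in(\mu_3,\mu_1)$.

*Step 3: No fixed point.* If $s\le t_0$, then $m^s\ge\mu_1>\zeta$ everywhere, so $\bar\tau(m^s)=T\ne s$. If $t_0<s<T$, then $m^s>\mu_1$ on $[t_0,T]$, so $\bar\tau(m^s)\in[0,t_0]\cup\{T\}$. If $s=T$, then $\bar\tau(m^s)\le t_0$ because $\mu_3<\zeta$. Thus (5.7) has no solution. ∎

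**Remark 6.1.** The lattice in Theorem 2.4 can have several elements. Take $A=\mathbb R$, $\rho\equiv0$, $\beta\equiv0$, $\mathcal T\equiv0$, $\iota=1$ and $\gamma_t=M(t-T/2)^+$. Then $m^0_t=\exp(-\int_0^t\pi/\kappa)$, and we set $\zeta\equiv m^0_{T/4}$. The time $s=T/4$ is an equilibrium for every $M$, since its signal vanishes. By (3.6), $m^T-m^0$ equals $M$ times a continuous function that is positive on $(0,T]$. So $s=T$ is also an equilibrium when $M$ is large.

## 7. Concluding Remarks

Under (CN), postponing the burst never lowers the average inventory before the original burst time. This yields strong equilibria for any common noise and any continuous threshold. The counterexamples show that existence can fail without (CN) when the threshold is constant. For deterministic data and averaged laws, a strictly increasing threshold restores existence under the hypotheses of Theorem 2.2.

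Some cases remain open. Under general common noise, we do not treat trading constraints together with nonzero permanent impact. We also let the impact act at all times, as in [11], whereas in [12] it acts only after the burst and later entry follows the post-burst price. Theorem 2.4 therefore does not contain the weak existence theorem of [12]. Finally, we have not studied which of the equilibria are limits of finite-player games.

## Appendix A

### A.1. The Stochastic Riccati Equation

**Lemma A.1.** *Work in any filtration satisfying the usual conditions. Let $e,f,w$ be bounded progressive processes with $f,w\ge0$, and let $c_0\ge0$. Put $K=(c_0+T\|f\|_\infty)e^{T\|e\|_\infty}$. The equation*

$$\psi_t=\mathbb E_t\Big[c_0+\int_t^T(f+e\psi-w\psi^2)\,du\Big]$$

*has a càdlàg solution with $c_0e^{-T(\|e\|_\infty+K\|w\|_\infty)}\le\psi\le K$.*

*Proof.* Replace $\psi^2$ by $\tilde\psi\psi$, where $\tilde\psi=(\psi\vee0)\wedge K$. The driver is now Lipschitz, so Picard iteration in a weighted supremum norm gives a bounded solution. Regard the equation as linear, with coefficient $a=e-w\tilde\psi$. Then

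$$\psi_t=\mathbb E_t\Big[c_0e^{\int_t^Ta}+\int_t^Te^{\int_t^ua}f_u\,du\Big].$$

This gives both bounds, and hence $\tilde\psi=\psi$. ∎

### A.2. The Weak Formulation

Consider the setting of [11], where $A$ is compact, and fix a deterministic pair $(s,r)$ with $r$ bounded. There $X$ is the driftless inventory. A strategy $\alpha$ acts through a Girsanov measure $\mathbb P^\alpha$, under which $X$ satisfies (2.1) with a new Brownian motion $W^\alpha$.

The density process is $\mathbb G$-adapted, starts at $1$, and remains a martingale when $\mathbb G$ is enlarged by $\sigma(\tau)$. Under $\mathbb P^\alpha$, therefore, $(U,\tau)$ keeps its law and $W^\alpha$ is a Brownian motion in the enlarged filtration. The conditional law of $\tau$ given $\mathcal G_t$ is also unchanged.

Step 1 of Section 4 does not use any property of $\zeta$. Solve the feedback equation (4.1) from that step, driven by $W^\alpha$. By the preceding paragraph, the solution satisfies (3.3) in $(\mathbb G,\mathbb P^\alpha)$, and its cost is the optimal cost of our formulation.

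Lemma 3.1 holds on this filtered space as well. So the cost of $\alpha$ is at least that optimal cost, with equality exactly when $\alpha$ is the feedback (2.5) evaluated along $X$. The two formulations thus have the same optimal laws for each $(s,r)$, and hence the same equilibria. In particular, Theorem 2.2 implies the existence and decomposition statements of [11, Theorem 6.1].
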